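\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\e{{\epsilon}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{examples}[thm]{Examples}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\Large\bf Concentration of measure and the cost of indexing:\\
a time--storage trade-off for every normal L\'evy family}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip .6cm
\hrule
\vskip .4cm

{\footnotesize\bf Abstract}

\begin{quote}
{\footnotesize\noindent
We prove that concentration of measure alone implies the curse of
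dimensionality for tree- and hash-based indexes. If the query domains form
a non-degenerate normal L\'evy family of dimension $n$, then search trees
with query time polynomial in $n$ need, on some datasets,
$\exp(n/\operatorname{polylog}n)$ storage per data point. The trees may be
randomised, replicate points and use arbitrary tests of short description.
A bound $\exp(n^{1-o(1)})$ holds even for $n^{o(1)}$-approximate search.
However, concentration does not force either resource to be exponential.
We construct a normal L\'evy family of translation-invariant metrics on
$\{0,1\}^n$ in which exact nearest neighbour search, on every dataset,
takes time and storage per point $\exp(O(\sqrt n\log^3n))$. For invariant
metrics the exponent $1/2$ is optimal.}
\end{quote}
\smallskip

{\footnotesize\bf Keywords}

\begin{quote}{\footnotesize
Data structures, similarity search, concentration of measure, lower bounds,
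randomness extractors}
\end{quote}
\vskip .4cm
\hrule
\vskip 1cm

\section{Introduction}

Indexes for similarity search in dimension $n$ tend to pay an exponential
price in $n$, either in time or in storage. Pestov \cite{P99} proposed that
the common cause, across all metric spaces, is concentration of measure. He
showed that in a concentrated domain, under a homogeneity assumption, a
typical query has very many almost nearest neighbours. This bounds the size
of certain answers. The consequences for the cost of an index were left as
a direction for research.

Two kinds of lower bound have since been derived from concentration. The
first concerns pivot tables \cite{VP} and metric trees \cite{P13}. These
schemes are deterministic and discard data by means of $1$-Lipschitz
functions, to which concentration applies directly. Hashing escapes this
argument, and \cite{P13} notes that the method appears not to extend to
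randomised approximate search. The second kind is due to Panigrahy, Talwar
and Wieder \cite{PTW}. For vertex expansion $\Phi$, a deterministic
structure with $t$ probes and $s$ bits per data point satisfies
$(O(st))^t\geq\Phi$. This holds in the cell-probe model, but for
$\Phi=e^{\Theta(n)}$ it says nothing once $t\geq n$.

Bounds for randomised indexes \cite{PTW,OWZ,AR,ALRW} start from a different
hypothesis. They need a probability distribution on close pairs under which
small sets expand, such as noise on the Hamming cube. A concentration
function does not come with such a distribution. It only says that two large
sets are joined by \emph{at least one} close pair, and a randomised index
can afford to miss a few pairs.

We show that concentration is nevertheless enough. Suppose that every
dataset in a domain $\Omega$ has a randomised search tree with query time
$T$ and $R$ stored copies per point. Normalise the distance so that no ball
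of radius one carries more than half the measure. Up to powers of
$\log\log|\Omega|$ in the exponents, Theorem \ref{main} says that for every
$\e>0$
\[
\text{either}\quad T\geq e^{1/\e}\qquad\text{or}\qquad TR\geq 1/\alpha(\e),
\]
where $\alpha$ is the concentration function. No homogeneity of the domain
is assumed, and the tests in the tree need not be Lipschitz. In a normal
L\'evy family, polynomial time therefore forces
$R\geq\exp(n/\operatorname{polylog}n)$.

The term $e^{1/\e}$ reflects a real limit on what concentration can do. From
the kernels of linear extractors we build a normal L\'evy family on
$\{0,1\}^n$ in which exact search achieves
$\log T\cdot\log R\leq n\operatorname{polylog}n$ along a whole trade-off
curve (Theorem \ref{upper}). In particular, time and storage per point can
both be $\exp(n^{1/2+o(1)})$. For translation-invariant metrics we prove a
matching lower bound.

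The proof of the main theorem has two halves. Section 4 turns data-dependent
trees into covers of the domain that depend on no dataset and miss no close
pair. Section 3 shows that a domain with such covers carries no concentrated
measure. Several ingredients have precedents. Counting the descriptions of a
data-dependent structure is used in \cite{P13,PTW,AR}. The alternation of
dense and sparse cases is modelled on the indexes of \cite{I,ANNRW}. The
choice of a good radius is the region growing of \cite{AP}, and our random
marking of cells is a relative of cell sampling \cite{PTW}.

\section{Workloads and search trees}

A \emph{domain} is a finite metric space $(\Omega,d)$ with a probability
measure $\mu$, and a \emph{dataset} is a non-empty subset $X\subseteq\Omega$.
(For infinite domains see Remark \ref{nets}.) We write
\[
N=|\Omega|,\qquad \ell=\ln\ln(N+16)\geq1,
\]
and $B(x,r)$ for the closed ball. The letter $C$ denotes positive absolute
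constants, which may change from one occurrence to the next.

Fix a family $\mathcal K$ of subsets of $\Omega$, called \emph{keys}. A
\emph{search tree} over $X$ is a finite rooted tree with at least two nodes,
in which
\begin{enumerate}
\item every node other than the root carries a key;
\item every leaf also carries a point of $X$.
\end{enumerate}
The \emph{region} $\Omega_v$ of a node $v$ is the intersection of the keys on
the path from the root to $v$. The region of the root is $\Omega$. A query
point $q$ \emph{reaches} $v$ if $q\in\Omega_v$, and it \emph{finds} $x$ if it
reaches a leaf carrying $x$. The \emph{cost} of $q$ is the number of keys it
tests, that is, the number of nodes whose parent it reaches. This is
essentially the generalised search tree of \cite{HNP}, with replication of
data allowed.

\begin{defin}\label{index}
Let $T\geq2$, $R\geq1$ and $c\geq1$. The domain is
\emph{$(T,R)$-indexable with approximation $c$} if for every $r>0$ there is
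a family of at most $2^T$ keys with the following property. Every dataset
$X$ has a random search tree with at most $R|X|$ leaves such that, for each
$q\in\Omega$ with $|B(q,cr)\cap X|\leq1$,
\begin{enumerate}
\item the expected cost of $q$ is at most $T$;
\item the data point in $B(q,r)$, if there is one, is found with probability
at least $2/3$.
\end{enumerate}
We call such queries $q$ \emph{quiet}. When $c$ is not mentioned, $c=1$.
\end{defin}

The bound $2^T$ says only that a key can be written in $T$ bits. The work of
evaluating keys and of building the tree is free, and the tree may depend on
$X$ in any way. Nothing is required of queries with large answers, so our
lower bounds will owe nothing to the size of the output.

\begin{examples}\label{models}
(1) Range search in metric trees, $k$-d trees and R-trees fits the
definition, with or without overlapping bins. (2) A hash table is a binary
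tree branching on the bits of the hash value, and several tables can be
joined at a common root. Thus locality-sensitive hashing with hash functions
of short description fits as well, including its multi-probe and
data-dependent forms. (3) Tabulating all answers shows that every domain is
indexable with $T=O(\log(N+1))$ and $R=N$.
\end{examples}

\begin{lemma}\label{size}
If $\Omega$ is $(T,R)$-indexable with some approximation, then
$\ln N\leq 8T^2$. In particular, $\ell\leq C\ln T$.
\end{lemma}

\begin{proof}
Take $X=\Omega$ and $r$ so small that all queries are quiet. Each point finds
itself at cost at most $6T$ with probability at least $2/3-1/6$. So in some
tree at least $N/2$ points do so. Choose a leaf at which each of them finds
itself. The region of such a leaf is an intersection of at most $6T$ keys. It
is shared by at most $6T$ leaves, because the point reaches them all. Hence
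$N\leq12T(2^T+1)^{6T}\leq e^{8T^2}$.
\end{proof}

\section{Concentration and covers}

Write $\mathcal O_\e(A)=\{x\colon d(x,A)<\e\}$. The \emph{concentration
function} of $\Omega$ is the non-increasing function
\[
\alpha(\e)=\max\{1-\mu(\mathcal O_\e(A))\colon \mu(A)\geq1/2\}.
\]
Domains $\Omega_n$ form a \emph{normal L\'evy family} if
$\alpha_{\Omega_n}(\e)\leq C_1e^{-C_2\e^2n}$ for all $n$ and $\e>0$, with
fixed $C_1,C_2>0$; see \cite{MS}. Shrinking the metric makes any space
concentrated, so a normalisation is needed. We say that $\Omega$ has
\emph{scale} $M>0$ if $\mu(B(x,M))\leq1/2$ for every $x$. Taking
$A=\Omega\setminus B(x,M)$ then gives
\begin{equation}\label{ball}
\mu(B(x,M/2))\leq\alpha(M/2).
\end{equation}

\begin{defin}
An \emph{$(r,\Delta,a,b)$-cover} of $\Omega$ is a family of non-empty sets of
diameter at most $\Delta$ such that every ball of radius $r$ is covered by at
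most $e^a$ of them, and every point belongs to at most $e^b$ of them.
\end{defin}

For $a=0$ these are the sparse covers of \cite{AP}. When $a>0$, no member of
the cover need contain a whole ball. The next proposition assembles from the
members a set of measure at most $1/2$ that contains many balls.

\begin{prop}\label{nonconc}
Let $\lambda\geq1$ and $b\geq a\geq1$. Suppose that $\Omega$ has scale $M$
and has an $(r,\lambda r,a,b)$-cover for every $r>0$. Then
\[
\alpha\Big(\frac{M}{144\lambda^2a}\Big)\geq e^{-Cb}.
\]
\end{prop}

\begin{proof}
By \eqref{ball} we may assume that all balls of radius $M/2$ have measure at
most $1/10$. Put
\[
k=\lceil a\rceil,\quad p=\frac{2b}a\geq2,\quad r=\frac{M}{72k\lambda^2},
\quad D=2\lambda r,\quad \rho=6kD,
\]
so that $3\lambda\rho=M/2$. Since $k\leq2a$, it suffices to bound $\alpha(r)$
from below. Fix an $(r,\lambda r,a,b)$-cover, whose members we call
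\emph{cells}, and a $(\rho,\lambda\rho,a,b)$-cover $\mathcal H$, whose
members we call \emph{hubs}.

(1) \emph{Weights on the hubs.} To a point $z$ assign the vector
$(1_H(z))_{H\in\mathcal H}$. For a non-empty $Z\subseteq\Omega$, let $f_Z$ be
the element of least $\ell_p$-norm in the convex hull of the vectors assigned
to the points of $Z$. Put
\[
\phi(Z)=\|f_Z\|_p,\qquad w_Z(H)=f_Z(H)^p/\phi(Z)^p .
\]
Then $w_Z$ is a probability distribution on the hubs meeting $Z$, and $\phi$
does not increase as $Z$ grows.

A point lies in at most $e^b$ hubs, so $\phi(\{x\})\leq e^{b/p}=e^{a/2}$. The
ball $B(x,\rho)$ is covered by at most $e^a$ hubs. Hence some coordinate of
$f_{B(x,\rho)}$ is at least $e^{-a}$, and $\phi(B(x,\rho))\geq e^{-a}$.
Compare the radii $0,2D,\dots,6kD$. Since $e^{3a/2}<2^{3k}$, for each $x$
there is an odd $j<6k$ with
\begin{equation}\label{slow}
\phi\big(B(x,(j+1)D)\big)\geq\tfrac12\,\phi\big(B(x,(j-1)D)\big).
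\end{equation}
Fix a $j$ for which the set $\Omega'$ of points satisfying \eqref{slow} has
measure at least $1/(3k)$. For a point $x$ and a cell $S$ write
\[
x^+=B(x,(j+1)D),\qquad S^+=\{z\colon d(z,S)\leq jD\}.
\]
Note that $x^+\subseteq B(x,\rho)$, and that $S^+\subseteq B(y,\rho)$ for
every $y\in S$.

(2) \emph{Nearby weights overlap.} Let $x\in\Omega'$ and let the cell $S$
meet $B(x,r)$. Then $B(x,(j-1)D)\subseteq S^+\subseteq x^+$. By minimality,
the derivative of $\|\cdot\|_p^p$ at $f_{x^+}$ in the direction
$f_{S^+}-f_{x^+}$ is non-negative. That is,
\[
\sum_H f_{x^+}(H)^{p-1}f_{S^+}(H)\geq\phi(x^+)^p .
\]
Draw $H$ from $w_{x^+}$ and let $\zeta=(w_{S^+}(H)/w_{x^+}(H))^{1/p}$. The
last inequality and \eqref{slow} give
$\E\zeta\geq\phi(x^+)/\phi(S^+)\geq1/2$. Also $\E\zeta^p\leq1$, so
$\E\zeta^2\leq1$. By the Cauchy--Schwarz inequality,
$\Pr(\zeta\geq1/4)\geq1/16$.

Give $\mathcal H\times(0,1]$ the product of counting and Lebesgue measure,
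which we call area. Define
\[
U_S=\{(H,t)\colon t\leq w_{S^+}(H)\},\qquad
V_x=\{(H,t)\colon t\leq4^{-p}w_{x^+}(H)\}.
\]
These sets have areas $1$ and $4^{-p}$. We have just shown that, for $x$ and
$S$ as above, $U_S$ contains at least a sixteenth of the area of $V_x$.

(3) \emph{A random union of cells.} Let $\Pi$ be a Poisson process on
$\mathcal H\times(0,1]$ of intensity $\iota=ke^{-6p}$. Mark a cell $S$ if
$|\Pi\cap U_S|\geq k$, and let $W$ be the union of the marked cells. A cell
is marked with probability at most
$\iota^k/k!\leq e^{(1-6p)k}\leq e^{-10b}$. Therefore
\begin{equation}\label{null}
\Pr(y\in W)\leq e^{-9b}<1/100\qquad\text{for every }y\in\Omega .
\end{equation}

For $x\in\Omega'$ choose at most $e^a$ cells that meet $B(x,r)$ and cover it.
Let $E_x$ be the event that $|\Pi\cap V_x\cap U_S|\geq k$ for each of these
cells $S$. On $E_x$ we have $B(x,r)\subseteq W$.

The number $|\Pi\cap V_x|$ is Poisson with mean between $ke^{-8p}$ and $k$.
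As $kp\leq4b$, it equals $256k$ with probability at least
\[
e^{-k}\big(e^{-8p}/256\big)^{256k}\geq e^{-Cb}.
\]
Given this, the points are independent and uniform in $V_x$. By (2), each
$|\Pi\cap V_x\cap U_S|$ is then binomial with mean at least $16k$. By
Chernoff's bound it is below $k$ with probability at most $e^{-2k}$. Since
$e^{a-2k}<1/2$, we obtain $\Pr(E_x)\geq e^{-Cb}$.

(4) \emph{The union stays small.} If $d(x,y)>M/2=3\lambda\rho$, then no hub
meets both $B(x,\rho)$ and $B(y,\rho)$. In that case $V_x$ is disjoint from
all $U_S$ with $y\in S$, so the event $y\in W$ is independent of $E_x$. By
\eqref{null}, $\E(\mu(W)\mid E_x)\leq1/10+1/100$. Hence
$\Pr(\mu(W)\leq1/2\mid E_x)\geq3/4$.

Integrating over $x\in\Omega'$, we find an outcome of $\Pi$ for which
$\mu(W)\leq1/2$ and
\[
\mu\{x\colon B(x,r)\subseteq W\}\geq\frac1{4k}\,e^{-Cb}.
\]
These points $x$ lie outside $\mathcal O_r(\Omega\setminus W)$. As $k\leq2b$,
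the proposition follows.
\end{proof}

\section{Search trees and covers}

In this section $\Omega$ is $(T,R)$-indexable with approximation $c$. By
Lemma \ref{size}, after replacing $T$ with a fixed power of itself we may
assume that
\begin{equation}\label{large}
T\geq\ln(eN)\quad\text{and $T$ exceeds a large absolute constant.}
\end{equation}
Put $G=TR$. The measure $\mu$ plays no part here.

The first lemma rests on the observation that the top of a tree has a much
shorter description than the dataset. It must therefore work for most points
that were \emph{not} sampled into the dataset.

\begin{lemma}\label{sample}
Let $r>0$, $0<\beta\leq G^{-4}$ and $\emptyset\neq Y\subseteq\Omega$. For
each $y\in Y$ let $P_y$ be a probability measure on $B(y,r)$. Suppose that
$|B(q,cr)\cap Y|\leq\beta^5|Y|$ whenever $q$ lies in the support of some
$P_y$. Then there are sets $Q_u\subseteq\Omega$ and $Y_u\subseteq Y$, indexed
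by a finite set, such that
\begin{enumerate}
\item[(a)] every point lies in at most $100T$ of the $Q_u$ and in at most
$10^4G$ of the $Y_u$;
\item[(b)] $|Y_u|\leq100R\beta|Y|$ for every $u$;
\item[(c)] the function $g(y)=P_y\big(\bigcup_{u\colon y\in Y_u}Q_u\big)$ has
mean at least $1/4$ on $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the average of the $P_y$, and let $\theta=1/(100R)$. Use the
keys for the radius $r$. A \emph{list} is a sequence $(A_u)$ of at most
$200T/\beta$ sets, each an intersection of at most $100T$ keys. There are at
most $\exp(CT^3/\beta)$ lists. Given a list, obtain $Q_u$ from $A_u$ by
deleting the points that lie in more than $100T$ terms of the list, and put
\[
Y_u=\{y\in Y\colon P_y(Q_u)\geq\theta\}.
\]
Since $\sum_uP_y(Q_u)\leq100T$, property (a) holds. Since
$\theta|Y_u|/|Y|\leq\nu(A_u)$, property (b) holds if $\nu(A_u)\leq\beta$ for
all $u$. We must find such a list that also satisfies (c).

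Draw $m=\lceil\beta^{-2}\rceil$ independent uniform points $y_1,\dots,y_m$ of
$Y$. Then draw the random tree over $X=\{y_1,\dots,y_m\}$. With probability
at least $0.97$, all of the following hold.
\begin{enumerate}
\item[(i)] The $y_i$ are distinct. Indeed, the hypothesis forces
$|Y|\geq\beta^{-5}$.
\item[(ii)] The queries that are not quiet have $\nu$-measure at most
$\beta/2$. Indeed, their expected measure is at most $m\beta^5$.
\item[(iii)] The $\nu$-integral of the cost over the quiet queries is at most
$100T$. This fails with probability at most $0.01$.
\item[(iv)] For every list, $\frac1m\sum_ig(y_i)$ exceeds the mean of $g$ on
$Y$ by at most $0.1$. By Hoeffding's inequality this fails with probability
at most $\exp(CT^3/\beta-m/50)$, and $m\geq T^4/\beta$.
\end{enumerate}
Consider the success rate
\[
\sigma=\frac1m\sum_{i=1}^m
P_{y_i}\{q\colon q\text{ finds }y_i\text{ and has cost at most }100T\}.
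\]
A query drawn from $P_{y_i}$ is independent of the other sample points, so it
is quiet with probability at least $1-m\beta^5$. Thus
$\E\sigma\geq(1-m\beta^5)(2/3-0.01)\geq0.65$. Fix a sample and a tree that
satisfy (i)--(iv) and have $\sigma\geq0.6$.

Call a node $v$ \emph{heavy} if $\nu(\Omega_v)>\beta$, and \emph{light}
otherwise. The root is heavy, as is the parent of any other heavy node. By
(ii), each node with a heavy parent contributes at least $\beta/2$ to the
integral in (iii). So there are at most $200T/\beta$ such nodes. Our list
consists of the regions $A_u=\Omega_u$ of the light nodes $u$ that have a
heavy parent and depth at most $100T$.

By (i), each leaf carries $y_i$ for just one $i$. Heavy leaves therefore
contribute at most $200T/(\beta m)\leq0.01$ to $\sigma$. Suppose that a query
$q$ of cost at most $100T$ reaches a light leaf carrying $y_i$. The first
light node $u$ on the path to this leaf is in the list. Moreover $q\in Q_u$,
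because $q$ reaches at most $100T$ nodes other than the root. If
$y_i\notin Y_u$, this leaf contributes at most $\theta/m$ to $\sigma$, and
all such leaves together contribute at most $\theta R=0.01$. If $y_i\in Y_u$,
then $q$ is counted in $g(y_i)$. Hence $\frac1m\sum_ig(y_i)\geq0.58$, and
(iv) gives (c).
\end{proof}

Next we remove the probability of error. The \emph{multiplicity} of a family
of sets is the largest number of its members that share a point.

\begin{lemma}\label{split}
Let $r>0$, $0<\xi\leq G^{-2}$ and $Y\subseteq\Omega$. Call $q$ \emph{sparse}
if $|B(q,cr)\cap Y|\leq\xi^{11}|Y|$. There is a family of subsets of $Y$,
each of size at most $\xi|Y|$, which has multiplicity at most $G^4$ and
covers $B(q,r)\cap Y$ by at most $T^4$ members for every sparse $q$.
\end{lemma}

\begin{proof}
Initially, call a pair $(q,y)$ \emph{open} if $q$ is sparse and
$y\in B(q,r)\cap Y$. At any stage, let $n_y$ be the number of open pairs
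$(q,y)$, and let $Y^\ast=\{y\colon n_y>0\}$.

While $|Y^\ast|>\xi|Y|$, perform the following round. Apply Lemma
\ref{sample} to $Y^\ast$, with $\beta=\xi^2$ and with $P_y$ uniform on those
$q$ for which $(q,y)$ is open. The hypothesis holds because
$\xi^{11}|Y|\leq\beta^5|Y^\ast|$. Add the sets $Y_u$ to the family, and close
all pairs in $\bigcup_uQ_u\times Y_u$. Each $Y_u$ has size at most
$100R\xi^2|Y|\leq\xi|Y|$. When the process stops, add $Y^\ast$ itself.

To count the rounds, let $\Psi=\sum_{y\in Y^\ast}\ln(en_y)\leq T|Y^\ast|$. A
round closes a fraction $g(y)$ of the open pairs at $y$. This lowers the
contribution of $y$ to $\Psi$ by at least $g(y)$, also when $g(y)=1$. So
$\Psi$ drops by at least $|Y^\ast|/4\geq\Psi/(4T)$. Initially
$\Psi\leq NT\leq e^{2T}$, and $\Psi\geq1$ at the start of each round. Hence
there are at most $9T^2$ rounds.

The multiplicity is at most $9T^2\cdot10^4G+1\leq G^4$. For sparse $q$, the
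set $B(q,r)\cap Y$ is covered by the final $Y^\ast$ together with those $Y_u$
for which $q\in Q_u$. These are at most $900T^3+1\leq T^4$ sets.
\end{proof}

The sets just obtained have few elements, but they may be scattered over the
whole domain. Iteration makes their diameters small.

\begin{prop}\label{covers}
Let $\Lambda\geq2$, $J=\lceil\ell/\ln\Lambda\rceil$ and
$\lambda=4(J+1)c^J$. For every $r>0$ the domain has an
$(r,\lambda r,a,b)$-cover with
\[
a=C\Lambda\ell\ln T,\qquad b=C\Lambda\ell\ln G .
\]
\end{prop}

\begin{proof}
A \emph{piece} is a triple $(S,Y,t)$, where $S,Y\subseteq\Omega$ and every
point of $S$ is within distance $t$ of $Y$. We start from $(\Omega,\Omega,0)$
and subdivide pieces recursively, discarding those with $S=\emptyset$.

If $|Y|\leq G^{24\Lambda}$, the piece is \emph{terminal}, and we put the
non-empty sets $S\cap B(y,t+2r)$, $y\in Y$, into the cover. Every non-empty
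set $S\cap B(q,r)$ lies in one of them.

Otherwise let $\xi=|Y|^{-1/(12\Lambda)}<G^{-2}$. Apply Lemma \ref{split} to
$Y$ with radius $t+r$, obtaining sets $Y_i$. Fix a map $\pi\colon S\to Y$
that moves no point by more than $t$. The \emph{sparse children} of the piece
are the pieces $(\pi^{-1}(Y_i),Y_i,t)$. If $q$ is sparse, then $S\cap B(q,r)$
is covered by at most $T^4$ of the sets $\pi^{-1}(Y_i)$.

If $q$ is not sparse, the ball $B(q,c(t+r))$ contains more than a fraction
$\xi^{11}$ of $Y$. A random sample of $\lceil T\xi^{-11}\rceil$ points of $Y$
misses this ball with probability at most $e^{-T}<1/N$. So there is a set
$Y'$ that meets all these balls and has
$|Y'|\leq\xi^{-12}=|Y|^{1/\Lambda}$. Let $S'$ be the union of the sets
$S\cap B(q,r)$ over all $q$ that are not sparse. The \emph{dense child} is
the piece $(S',Y',c(t+r)+r)$.

The quantity $\ln|Y|$ is at most $e^\ell$ at the start, and it exceeds $1$ at
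every non-terminal piece. Each step multiplies it by at most
$1-1/(12\Lambda)$, and a step to a dense child multiplies it by at most
$1/\Lambda$. Hence every branch has at most $h=12\Lambda\ell+1$ steps, of
which at most $J$ are dense. After $j$ dense steps we have $t\leq2jc^jr$, by
induction. So all members of the cover have diameter at most
$2(t+2r)\leq\lambda r$. Finally, each ball of radius $r$ is covered by at
most $T^{4h}$ members, and the multiplicity is at most
$(G^4+1)^hG^{24\Lambda}$.
\end{proof}

\section{The dimensionality curse: time and storage}

\begin{thm}\label{main}
Let $\Omega$ be a domain of scale $M$. If $\Omega$ is $(T,R)$-indexable, then
\begin{equation}\label{exact}
\alpha\Big(\frac{M}{C\ell^3\ln T}\Big)\geq(TR)^{-C\ell}.
\end{equation}
Consequently, for every $\e>0$, either $T\geq\exp(M/(C\ell^3\e))$ or
$TR\geq\alpha(\e)^{-1/(C\ell)}$.

More generally, suppose that $\Omega$ is $(T,R)$-indexable with approximation
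$c$. Then for every $\Lambda\geq2$, with $J=\lceil\ell/\ln\Lambda\rceil$,
\begin{equation}\label{approx}
\alpha\Big(\frac{M}{CJ^2c^{2J}\Lambda\ell\ln T}\Big)
\geq(TR)^{-C\Lambda\ell}.
\end{equation}
\end{thm}

\begin{proof}
Arranging \eqref{large} changes only the constants. Inequality \eqref{approx}
is Proposition \ref{nonconc} applied to the covers of Proposition
\ref{covers}. For \eqref{exact} take $c=1$ and $\Lambda=2$, so that
$J\leq3\ell$. The dichotomy follows because $\alpha$ is non-increasing.
\end{proof}

\subsection*{Asymptotic results}
Consider domains $\Omega_n$ subject to two assumptions.
\begin{enumerate}
\item[(1)] They form a normal L\'evy family.
\item[(2)] They have a common scale $M>0$.
\end{enumerate}
The parameters $T$, $R$, $c$ and $\ell$ now depend on $n$, which is taken
sufficiently large. The letter $\kappa$ denotes positive constants
independent of $n$.

\begin{corol}\label{curse}
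Assume {\rm(1)--(2)}, and let $\Omega_n$ be $(T,R)$-indexable. Then
\begin{equation}\label{trade}
(\ln T)^2\,\ln(TR)\geq\kappa n/\ell^7 .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] if $T\leq n^{O(1)}$, then $R\geq\exp(\kappa n/\ln^9n)$;
\item[(b)] in all cases $TR\geq\exp(\kappa n^{1/10})$;
\item[(c)] if $\ln|\Omega_n|\leq n^{O(1)}$, then
$TR\geq\exp(\kappa n^{1/3}/\ln^{7/3}n)$.
\end{enumerate}
\end{corol}

\begin{proof}
Compare \eqref{exact} with $\alpha(\e)\leq C_1e^{-C_2\e^2n}$ to get
\eqref{trade}. For (a) and (b) use $\ell\leq C\ln T$, from Lemma \ref{size}.
For (c) use $\ell=O(\ln n)$.
\end{proof}

When $|\Omega_n|=2^{O(n)}$, part (a) is optimal up to the logarithmic factor,
by Examples \ref{models}(3). Approximation changes it very little.

\begin{corol}
Assume {\rm(1)--(2)}, and let $\Omega_n$ be $(T,R)$-indexable with
approximation $c\leq n^{o(1)}$. If $T\leq n^{O(1)}$, then
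$R\geq\exp(n^{1-o(1)})$.
\end{corol}

\begin{proof}
Fix $\gamma>0$ and take $\Lambda=n^\gamma$ in \eqref{approx}. Since
$\ell=O(\ln n)$, the number $J$ is bounded and $c^{2J}\leq n^{o(1)}$. We
obtain $\ln(TR)\geq n^{1-3\gamma-o(1)}$, and $\gamma$ is arbitrary.
\end{proof}

\begin{remark}
Once \eqref{large} holds, the proof uses only datasets of size at most
$\lceil\xi^{-4}\rceil\leq N^{1/\Lambda}$. If $|\Omega_n|=2^{O(n)}$, take
$\Lambda=\ln n$. Up to further logarithmic factors, Corollary \ref{curse}
then holds even if only datasets of subexponential size $2^{O(n/\ln n)}$ have
to be indexed.
\end{remark}

\begin{remark}\label{nets}
Let $Z$ be a finite $\delta$-net of a totally bounded domain, and move the
measure to nearest points of $Z$. Then
$\alpha_Z(\e+2\delta)\leq\alpha_\Omega(\e)$, and $Z$ has scale $M-\delta$.
With $\delta=1/n$, assumptions (1)--(2) pass to the nets. So the lower bounds
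hold already for data and queries taken from the nets. Keys with real
parameters are also covered: by Sauer's lemma, a class of VC dimension $V$
has at most $(|Z|+1)^V$ traces on $Z$, so it is admissible once
$T\geq V\log_2(|Z|+1)$.
\end{remark}

\section{Concentrated domains with subexponential indexes}

We use the strong linear extractors of Raz, Reingold and Vadhan \cite{RRV},
which refine those of Trevisan \cite{Tr}; for their linear form see also
\cite{CDS}. For error $1/4$ the statement we need is as follows.

\begin{quote}
\emph{For large $n$ there is $L=O(\log^3n)$ with the following property. For
every integer $k$ with $n/2\leq k\leq n$ there are $m\geq k-L$ and a family
of at most $2^L$ linear maps $\F_2^n\to\F_2^m$ such that, for every
$A\subseteq\F_2^n$ with $|A|\geq2^k$, the images of the uniform distribution
on $A$ are on average within total variation distance $1/4$ of the uniform
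distribution on $\F_2^m$.}
\end{quote}

We may assume $L\geq\log_2n$. In this section $\mu$ is the uniform measure on
$\F_2^n$.

\begin{thm}\label{upper}
For every large $n$ there is a translation-invariant metric on $\F_2^n$ of
scale $1/2$ such that
\[
\alpha(\e)\leq2\cdot2^{-\e^2n/8}\qquad\text{for all }\e>0,
\]
and such that, for every integer $1\leq K\leq\sqrt n$, the domain is
$(T,R)$-indexable with
\[
\ln T=O(K\log^3n),\qquad\ln R=O\big((n/K)\log^3n\big).
\]
The index is deterministic. Within the same bounds on time and on storage per
point, it finds an exact nearest neighbour of every query in every dataset.
\end{thm}

\begin{proof}
(1) \emph{The metric.} For each integer $1\leq j\leq\sqrt n/2$ take the
family above with $k=n-j^2$. Let $\mathcal V_j$ consist of the kernels of its
surjective members. These subspaces have dimension at most $j^2+L$, and we
give them \emph{weight} $j$.

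If $\mu(A)\geq2^{-j^2}$, some map of the family sends $A$ onto at least $3/4$
of $\F_2^m$. Being linear, this map is surjective. Hence
\begin{equation}\label{disp}
\mu(A+V)\geq3/4\qquad\text{for some }V\in\mathcal V_j .
\end{equation}
Let $\|z\|$ be the least total weight of a sequence $V_1,\dots,V_s$ of these
subspaces with $z\in V_1+\dots+V_s$. The empty sum is $\{0\}$, and
$\|z\|=\infty$ if there is no such sequence. Then
\[
d(x,y)=\min\{1,\ \|x-y\|/\sqrt n\}
\]
is a translation-invariant metric.

There are at most $2^{2Ls}$ sequences with at most $s$ terms. A sequence of
total weight at most $\sqrt n/2$ has a sum of dimension at most
$n/4+L\sqrt n$. So $|B(0,1/2)|\leq2^{n/4+3L\sqrt n}\leq2^{n-1}$, and the
domain has scale $1/2$.

(2) \emph{Concentration.} For $\e>1$ we have $\alpha(\e)=0$. Let $\e\leq1$
and $j=\lfloor\e\sqrt n/2\rfloor$. If $j\geq1$, then by \eqref{disp} a set of
measure at least $2^{-j^2}$ comes within distance $j/\sqrt n<\e$ of every set
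of measure at least $1/2$. Thus $\alpha(\e)\leq2^{-j^2}$, which is also true
for $j=0$. It remains to use $j^2\geq\e^2n/8-1$.

(3) \emph{The index.} Radii $r\geq1$ are trivial, so fix $r<1$. Call a weight
\emph{large} if it exceeds $\sqrt n/K$, and \emph{small} otherwise. Let
$\tau$ run over the sequences of subspaces of large weight whose total weight
is at most $r\sqrt n$, including the empty sequence. Each has at most $K$
terms, so there are at most $2^{2LK}$ of them. Let $U_\tau$ be the sum of
$\tau$. Let $F_\tau$ be the union of the sums of all sequences of subspaces
of small weight that fit into the remaining total weight. Since addition is
commutative,
\begin{equation}\label{decomp}
B(0,r)=\bigcup_\tau\,(U_\tau+F_\tau).
\end{equation}
Small weights $j_i$ with $\sum j_i\leq\sqrt n$ satisfy
$\sum(j_i^2+L)\leq n/K+L\sqrt n$. Therefore
$|F_\tau|\leq2^{n/K+3L\sqrt n}$.

For each $\tau$ keep a dictionary indexed by cosets of $U_\tau$. Store each
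$x\in X$ once under every coset that meets $x+F_\tau$. A query $q$ looks up
$q+U_\tau$ for every $\tau$. By \eqref{decomp}, the points stored there are
exactly those of $B(q,r)\cap X$.

To obtain a search tree, join the dictionaries at a root. Realise each as a
binary tree that branches on the linear forms defining $U_\tau$, keeping only
the occupied branches, and attach the stored points as leaves. The keys are
the affine hyperplanes and the whole space. A quiet query has cost at most
$(2n+2)2^{2LK}$, and each data point is stored at most
$2^{2LK+n/K+3L\sqrt n}\leq2^{6Ln/K}$ times.

For nearest neighbours, build the dictionaries for all radii $i/\sqrt n<1$,
$i=0,1,\dots$, and return one stored point at the least radius where a
look-up succeeds. If none succeeds, every data point is at distance $1$, and
any of them will do. With the linear forms stored, each look-up takes time
polynomial in $n$.
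\end{proof}

The choice $K=\lfloor\sqrt n\rfloor$ gives
$T,R\leq\exp(O(\sqrt n\log^3n))$. Translations act transitively on these
domains, so every dataset satisfies the homogeneity assumption of \cite{P99}.

\begin{example}
The first alternative in Theorem \ref{main} is sharp up to logarithmic
factors in the exponent. Given $2/\sqrt n\leq\e_0\leq1$, omit from the
construction all weights below $\lfloor\e_0\sqrt n/2\rfloor$. The bound on
$\alpha(\e)$ survives for $\e\geq\e_0$. A sequence of total weight at most
$\sqrt n$ now has at most $4/\e_0$ terms. Treating all weights as large, we
get $T,R\leq\exp(O(\e_0^{-1}\log^3n))$. Thus an exponentially small value of
$\alpha$ at a fixed distance is compatible with exact search in
quasi-polynomial time and storage per point.
\end{example}

\begin{prop}\label{invariant}
Let translation-invariant metrics on $\F_2^n$, with the uniform measure,
satisfy {\rm(1)--(2)}. If these domains are $(T,R)$-indexable, then
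$TR\geq\exp(\kappa\sqrt n)$.
\end{prop}

\begin{proof}
We may assume \eqref{large}. Choose $\e=\Theta(n^{-1/2})$ with
$\alpha(\e)<1/2$. The vectors at distance less than $\e$ from $0$ span
$\F_2^n$, since otherwise some hyperplane would equal its own
$\e$-neighbourhood. Choose among them a basis $e_1,\dots,e_n$. We can now use
the noise estimate familiar from hashing lower bounds on the Hamming cube
\cite{PTW,ALRW}.

Let $r=M/2$. By \eqref{ball}, balls of radius $r$ have measure at most
$\beta^5$, where $\beta=e^{-\kappa n}$. If $\beta>G^{-4}$ we are done, so
assume the contrary. Put $\eta=r/(2\e n)=\Theta(n^{-1/2})$. Let $z$ be the
sum of a random subset of the basis, containing each $e_i$ independently with
probability $\eta$. By Markov's inequality, $d(0,z)\leq r$ with probability
at least $1/2$. Let $P_y$ be the law of $y+z$ conditioned on this event, and
apply Lemma \ref{sample} with $Y=\F_2^n$.

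For uniform $y$ and unconditioned $z$, the two-function hypercontractive
inequality \cite{OD} states that
\[
\Pr(y\in A,\ y+z\in A')\leq\big(\mu(A)\mu(A')\big)^{1/(2-2\eta)}
\]
for all sets $A,A'$. The exponent is at least $(1+\eta)/2$, and
$\mu(Y_u)\leq100R\beta\leq\beta^{1/2}$. Properties (c) and (a), with the
Cauchy--Schwarz inequality, give
\[
\frac14\leq2\sum_u\big(\mu(Y_u)\mu(Q_u)\big)^{(1+\eta)/2}
\leq2\beta^{\eta/4}\sqrt{10^4G\cdot100T}\leq2000\,G\,\beta^{\eta/4}.
\]
Since $\beta^{\eta/4}=\exp(-\Theta(\sqrt n))$, the claim follows.
\end{proof}

\section{Conclusion}

For search trees, the thesis of \cite{P99} holds in the following form: in
every normal L\'evy family of fixed scale, polynomial query time costs almost
exponential storage per point. It fails in the stronger form that time or
storage must be exponential in $n$. An exponential bound of that kind, in any
model able to implement dictionaries, must use more about the domain than its
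concentration function and homogeneity.

Some questions remain open. For general domains with $2^{O(n)}$ points, the
least possible value of $\ln(TR)$ lies between $n^{1/3-o(1)}$ and
$n^{1/2+o(1)}$. We have closed this gap only for invariant metrics. Our lower
bounds concern the worst dataset, which need not be a sample from $\mu$. They
do not cover algorithms in which information read in one branch steers the
search in another, and so they do not settle the cell-probe form of the curse
of dimensionality conjecture stated in \cite{P13}. Finally, we do not know
whether a metric as in Theorem \ref{upper} can be evaluated in polynomial
time.

\end{document}
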